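\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\SC}{SC}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{The Worst Swap Equilibria under Extreme Vertex Destruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the \emph{extreme vertex destruction model}, $n$ players form a network and then one vertex is
destroyed. It is drawn uniformly from the vertices whose loss separates the most player pairs.
Kliemann, Shirazi Sheykhdarabadi and Srivastav showed that the worst social cost of a connected
\emph{swap equilibrium} (SE) lies between $\Omega(n^{3/2})$ and $O(n^2)$, and they asked for the true order.

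\smallskip\noindent
We determine both the order and the leading constant. The maximum social cost of a connected SE is
$\gamma n^2+O(n)$, where $\gamma=0.45605\ldots$ is an explicit algebraic number.
For every sufficiently large $n$, this is attained up to $O(n)$ by a triangle with three trees attached.
\end{abstract}

\section{Introduction}

Network formation games ask how good a network can be when its links are chosen by the participants
themselves. In the \emph{destruction model} of Kliemann~\cite{Kli}, the criterion is robustness.
Part of the network is destroyed according to a known random rule, and each player pays the expected
number of players she can no longer reach. The social cost is the expected number of separated ordered pairs.

We study the \emph{extreme vertex destroyer}, which picks uniformly among the vertices that separate the
most pairs, the \emph{max-sep vertices}. The stability concept is the \emph{swap equilibrium} (SE) of
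Alon et al.~\cite{ADHL}: no player gains by deleting one of her edges or by moving its other end.
Our question is how much damage the destroyer can do to a connected SE.

\subsection*{Previous and Related Work}

This game is due to Kliemann, Shirazi Sheykhdarabadi and Srivastav~\cite{KSS}. They proved that a clique
with a path of suitable length at each vertex is an SE of social cost $\Omega(n^{3/2})$, and they left open
the gap to the trivial bound $O(n^2)$. They also conjectured that, apart from small graphs, no SE has exactly
one max-sep vertex and no SE is a tree.

The model is taken up in the dissertations of Glazik~\cite{Gla} and Schiemann~\cite{Sch}.
As we recall it, that work settles the two structural conjectures, the exceptions being short paths.
We have not been able to check the full texts. We therefore claim no novelty for the two structural
statements, and we prove the one that we need (Theorem~\ref{thm:one}).
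We know of no earlier improvement of the bounds on the social cost.

A similar attacker, called \emph{maximum disruption}, appears in the model with immunization and contagion
of Goyal et al.~\cite{GJK}. For fixed edge and immunization prices greater than $1$, Doubez, Lenzner and
Wunderlich~\cite{DLW} showed that its non-trivial Nash equilibria have welfare $n^2-O(n)$.
In the present game, by contrast, a constant fraction of all pairs can be lost.

\subsection*{Our Contribution}

We prove that the maximum social cost of a connected SE on $n$ vertices under the extreme vertex destroyer is
\[
  \gamma n^2+O(n),\qquad \gamma=0.45605\ldots,
\]
where $\gamma$ is defined through a quartic equation in Section~\ref{sec:model}.

The lower bound (Theorem~\ref{thm:lower}) holds for all large $n$. The construction keeps the overall
shape used in~\cite{KSS}, a clique with pendant trees. The new ingredient is a set of vertices that just fail
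to be max-sep. A player who moves her subtree behind such a vertex makes it more attractive to the destroyer
than the old targets, and so she draws the attack toward herself.

The upper bound (Theorem~\ref{thm:upper}) says that for large $n$ every connected SE has social cost less than
$\gamma n^2+3n$. We show that a more expensive SE would need such nearly max-sep vertices in the same
arrangement, and that there is not enough room for them.

\subsection*{Open Problems}

We do not determine the linear term, and we do not classify all SE. Our equilibria depend on an exact tie
between three vertices. It would be interesting to know the worst case for a destroyer that also gives
some probability to vertices of nearly maximum separation.

\section{Model and Notation}\label{sec:model}

Graphs are simple and undirected, with vertex set $V$ of size $n\ge3$. We identify components and blocks with
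their vertex sets. A vertex $v$ \emph{separates} $a$ from $c$ if they lie in different components of $G-v$.
For a block $B$ of a connected graph and $v\in B$, the \emph{hanging set} of $v$ is its component after the edges
of $B$ are deleted. The hanging sets partition $V$, and the complement of the one at $v$ is a component of $G-v$.

\textbf{Destruction and cost.}
Let $G$ be connected. Destroying $v$ means deleting its edges. Denote by $s(v,a)$ the size of the component of
$a$ in $G-v$, with $s(v,v):=1$. Put
\[
  q(v):=\sum_{K\text{ component of }G-v}|K|^2,\qquad Q:=\min_{v\in V}q(v),\qquad M:=\{v: q(v)=Q\}.
\]
As noted in~\cite{KSS}, destroying $v$ separates $n^2-1-q(v)$ ordered pairs, so $M$ is the set of max-sep vertices.
The cost of player $a$ is $n-U(a)$, and the social cost $\SC(G)$ is the sum of all costs, where
\[
  U(a):=\frac1{|M|}\sum_{v\in M}s(v,a),\qquad\text{so that}\qquad \SC(G)=n^2-1-Q .
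\]
If $G$ has a cutvertex, then $M$ consists of cutvertices. Otherwise $M=V$, $\SC(G)=2(n-1)$, and $U(a)>n-2$ for all $a$.

\textbf{Equilibrium.}
A \emph{swap} $(a,b,c)$ by player $a$ replaces an edge $ab$ by a non-edge $ac$. A graph is an SE if no player can
lower her cost by a swap or by deleting an incident edge. Disconnected graphs have infinite cost.
Throughout, SE means connected SE, and we ignore moves that disconnect the graph.
Primes ($G'$, $q'$, $M'$, and so on) refer to the graph after the move under discussion.
A vertex $v$ is \emph{unaffected} if $G-v$ and $G'-v$ have the same components.

\textbf{Constants.}
Let $t=0.16482\ldots$ be the unique positive solution of
\[
  576t^4+3744t^3+1056t^2+480t=125 .
\]
With $P:=5+12t+12t^2$, define
\begin{gather*}
  \alpha:=12t^2/P=0.04463\ldots,\qquad \beta:=12t/P=0.27080\ldots,\qquad \lambda:=5/P=0.68455\ldots,\\
  \delta:=\alpha+\beta=1-\lambda=0.31544\ldots,\qquad
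  \theta:=\lambda^2+\beta^2+\alpha^2=0.54394\ldots,\qquad \gamma:=1-\theta .
\end{gather*}
We have $12\lambda\alpha=5\beta^2$, and the quartic equation says that $\lambda^2-2\alpha\beta=4/9$. Therefore
\begin{equation}\label{eq:theta}
  \theta=(1-\beta)^2+\beta^2/6=4/9+\delta^2 .
\end{equation}
We will also use the following inequality. If $x+y+z=x_0+y_0+z_0$, $x\ge x_0\ge z_0$ and $y\ge y_0\ge z_0$, then
\begin{equation}\label{eq:convex}
  x^2+y^2+z^2\ge x_0^2+y_0^2+z_0^2 ,
\end{equation}
since the difference is at least $2(x_0-z_0)(x-x_0)+2(y_0-z_0)(y-y_0)$.

\section{Bridge Swaps and Cycle Extensions}

\begin{proposition}\label{prop:bridge}
Let $ab$ be a bridge, let $A$ be the component of $a$ in $G-ab$, and consider a swap $(a,b,c)$ with $c\notin A$.
For $v,x\notin A$ let $g_v(x)$ be the size of the component of $x$ in $G-A-v$, with $g_v(v):=0$.
Only vertices that lie on every $b$-$c$ path are affected. For $v\notin A$ we have $s'(v,a)=|A|+g_v(c)$ and
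\begin{equation}\label{eq:bridge}
  q'(v)=|A|^2+q_{G-A}(v)+2|A|\,g_v(c)=q(v)+2|A|\bigl(g_v(c)-g_v(b)\bigr).
\end{equation}
\end{proposition}
\begin{proof}
Vertices of $A$ are unaffected because $G-A$ is connected and is joined only to $a$.
For $v\notin A$, the components of $G'-v$ arise from those of $G-A-v$ by adding $A$ to the component of $c$,
or as a new component if $v=c$. The same holds for $G-v$ with $b$ in place of $c$.
\end{proof}

If $ab$ lies on a cycle and $b$ separates $a$ from $c$, then the swap $(a,b,c)$ is called a \emph{cycle extension}.
This move and its effect on blocks are from~\cite{KSS}. We use it in the following form.

\begin{proposition}\label{prop:cycle}
After a cycle extension $(a,b,c)$, the graphs $G'-v$ and $G+ac-v$ have the same components for every $v$.
So $q$ strictly increases at the vertices separating $a$ from $c$, and all other vertices are unaffected.
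\end{proposition}
\begin{proof}
In $G'$ there are two internally disjoint $a$-$b$ paths: the rest of the old cycle, and a path through the
component of $c$ in $G-b$. Hence putting $ab$ back changes the components of no $G'-v$.
\end{proof}

\section{A Quadratic Lower Bound}

A \emph{spider} consists of a center and disjoint paths, its \emph{legs}, each joined to the center at one end.

Let $n$ be large and let $C$ be a positive integer constant, to be fixed below. Put
\[
  k_1:=\lfloor\alpha n\rfloor-C,\qquad k_2:=\lfloor\beta n\rfloor,\qquad d:=k_1+k_2+1,\qquad \ell:=n-d .
\]
Write $n=n_1+n_2+n_3$ with $|n_i-n/3|<1$. Our graph is a triangle $y_1y_2y_3$ in which each $y_i$ is the root
of a tree on $n_i$ vertices, called \emph{arm} $i$. The arm has four parts:
\begin{itemize}
\item a spider $R_i$ on $k_2$ vertices, with center $r_i$ and $6$ legs as equal as possible;
\item a spider $X_i$ on $k_1$ vertices, with center $x_i$ and $20$ legs as equal as possible;
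\item a vertex $w_i$ adjacent to $r_i$, $x_i$ and $y_i$;
\item the set $S_i$, consisting of $y_i$ and $n_i-d-1=\Theta(n)$ leaves adjacent to $y_i$.
\end{itemize}
Let $W_i:=R_i\cup X_i\cup\{w_i\}$, so $|W_i|=d$.

We now adjust the graph slightly. For $n\ge C^2$, and with implied constants independent of $C$,
\[
  q(w_i)=\ell^2+k_1^2+k_2^2=\theta n^2+2C(\lambda-\alpha)n+O(n),
\]
while $q(r_i)$ and $q(y_i)$ are at most $\theta n^2+O(n)$ by~\eqref{eq:theta}.
Fix $C$ so large that $q(w_i)$ exceeds both. By~\eqref{eq:theta}, it does so by $O(n)$.

Move vertices one at a time from the end of one fixed leg of $R_i$ to the end of another, and stop as soon as
$q(r_i)>q(w_i)$. After $h$ steps, $q(r_i)$ has grown by $2h^2+O(h)$.
Similarly, string the leaves in $S_i$ one at a time into a single pendant path at $y_i$, and stop as soon as
$q(y_i)>q(w_i)$. A path on $h$ vertices raises $q(y_i)$ by $h^2-h$.
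Both processes stop after $O(\sqrt n)$ steps, each of which changes the value by $O(\sqrt n)$.
The resulting graph $G_n$ thus satisfies
\begin{equation}\label{eq:slack}
  0<q(r_i)-q(w_i)=O(\sqrt n),\qquad 0<q(y_i)-q(w_i)=O(\sqrt n).
\end{equation}
Since $\alpha<\beta/6<0.05$, every leg of $R_i$ has more than $k_1$ and fewer than $0.05n$ vertices.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$, the graph $G_n$ is an SE for the extreme vertex destroyer, and
$\SC(G_n)=\gamma n^2+O(n)$.
\end{theorem}
\begin{proof}
Removing a vertex other than the $r_i,w_i,y_i$ leaves a component of size at least $0.95n$.
By~\eqref{eq:slack} we get $M=\{w_1,w_2,w_3\}$ and $Q=\theta n^2+O(n)$, which gives the social cost.
Moreover $U(y_i)=\ell$, and every player $a$ has $U(a)>2\ell/3>0.45n$.
We go through all moves that keep the graph connected.

\textbf{Case 1:} A triangle edge is deleted or swapped, say $y_1y_2$ by player $y_1$.
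A swap into arm $2$ is a cycle extension. After it, $M'$ consists of unaffected vertices of $M$, so $U'(y_1)=\ell$.

Consider any other move. Deleting $y_1y_2$ affects only $y_3$, and inserting an edge lowers no value of $q$.
Also $q'(y_3)\le q(y_3)-2n_1n_2+2n_1d<Q$. Hence $M'=\{y_3\}$ and $U'(y_1)\le n_1+d<\ell$.

\textbf{Case 2:} A swap $(a,b,c)$ where $b$ is a child of $a$ in arm $i$.
Let $D$ be the subtree of $b$ and $f:=q_{G[D]}$. We apply Proposition~\ref{prop:bridge} with $A=V\setminus D$.

If $|D|\le0.05n$, then $q'(v)\ge|A|^2>Q$ for all $v\in D$. If $D=R_i$, then $f$ is smallest at $r_i$, so
$q'(v)\ge q(r_i)>Q$ for all $v\in D$. In both situations $U(a)$ does not change.

It remains to consider $D=W_i$, where $a=y_i$ and $|A|=\ell$. We claim that each $v\in D\setminus\{c\}$ has
$q'(v)>Q$, that is, $f(v)+2\ell g_v(c)>k_1^2+k_2^2$.
\begin{itemize}
\item For $v=w_i$, we have $f(v)=k_1^2+k_2^2$ and $g_v(c)>0$.
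\item For $v=r_i$, we have $g_v(c)\ge k_1+1=g_v(b)$, so $q'(v)\ge q(v)>Q$.
\item For $v=x_i$, we have $f(v)>k_2^2$ and $2\ell g_v(c)\ge\ell k_1/10-O(n)>k_1^2$, since $\lambda/10>\alpha$.
\item If $v$ is on a leg and has $h$ vertices below it, then $f(v)=h^2+(k_1+k_2-h)^2$. This suffices if $h<k_1$.
Otherwise $g_v(c)\ge k_1$, so $f(v)+2\ell g_v(c)\ge(0.265n)^2+2\ell k_1>0.12n^2>d^2$.
\end{itemize}
So $M'\subseteq\{c\}\cup\{w_j:j\ne i\}$, and $U'(a)=\ell=U(a)$.

\textbf{Case 3:} A swap $(a,b,c)$ where $b$ is the parent of $a$ in arm $i$.
Now $A$ is the subtree of $a$, so $|A|\le d$. Let $c$ lie in arm $j$. We count a vertex among its own ancestors.
Only ancestors of $b$ or $c$ are affected. An ancestor $v$ of $b$ that is not an ancestor of $c$ has
$g_v(c)\ge n-n_i>g_v(b)$. Hence $q$ can decrease only at ancestors of $c$.

\textbf{Claim A:} Every ancestor $v$ of $c$ with $v\in M'$ has $s'(v,a)<0.37n$.

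We have $s'(v,a)=|A|+g_v(c)$, and both terms are at most $d$. So the claim holds if one of them is at most $0.05n$.
Otherwise $A\in\{R_i,W_i\}$ and $j\ne i$, and either $v=y_j$, $c\in W_j$ or $v=w_j$, $c\in R_j$.
Two components of $G'-v$ then cover at least $0.95n$ vertices, so $q'(v)>0.45n^2$.
Let $v^*:=r_j$ if $c\in R_j$, and $v^*:=w_j$ otherwise. In $G'-v^*$, the component containing the triangle has fewer
than $0.46n$ vertices, and each other component has fewer than $0.37n$. Thus
$q'(v^*)\le(0.46^2+0.37\cdot0.54)n^2<0.42n^2$, contradicting $v\in M'$.

\textbf{Claim B:} Either $Q'<Q$, or $w_1,w_2,w_3$ are unaffected.

The second alternative holds if $b$ and $c$ lie in the same one of $S_i,R_i,X_i$.
The table covers all other positions but one, and it names a vertex $v$ for each.
By~\eqref{eq:bridge} and~\eqref{eq:slack}, this vertex has $q'(v)<Q$.
\[
\begin{array}{ll|c|ll}
  b\text{ in} & c\text{ in} & v & g_v(b) & g_v(c)\\ \hline
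  \text{arm }i & \text{arm }j\ne i & y_j & >0.35n & \le d\\
  W_i & S_i & y_i & >k_1 & O(\sqrt n)\\
  S_i & W_i & w_i & >n/2 & \le k_2\\
  R_i\cup X_i & \{w_i\} & w_i & \ge1 & 0\\
  R_i & X_i & w_i & >0.2n & k_1\\
  X_i\cup\{w_i\} & R_i & r_i & >\ell & <0.05n
\end{array}
\]
The remaining position is $b=w_i$ and $c\in X_i$, so that $A=R_i$. Since $19\alpha>2\beta$, we get
\begin{align*}
  q'(x_i)&\le\bigl(\lambda^2+(\beta+\alpha/20)^2+19(\alpha/20)^2\bigr)n^2+O(n)\\
         &=\bigl(\theta-\alpha(19\alpha-2\beta)/20\bigr)n^2+O(n)<Q .
\end{align*}
This proves Claim B.

If $Q'<Q$, then $M'$ consists of ancestors of $c$, and Claim A gives $U'(a)<0.37n<U(a)$.
Otherwise $M'$ consists of the unaffected vertices $w_1,w_2,w_3$ and possibly some further ancestors of $c$.
By Claim A, these can only lower the average, so $U'(a)\le U(a)$.
\end{proof}

\section{One Max-Sep Vertex}

The upper bound needs two max-sep vertices. The next statement was conjectured in~\cite{KSS}; see the
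introduction regarding~\cite{Gla,Sch}. The move in step (iii) of the proof is the one used for trees in~\cite{KSS}.

\begin{theorem}\label{thm:one}
If $n\ge6$, then every SE for the extreme vertex destroyer has $|M|\ge2$.
\end{theorem}
\begin{proof}
Suppose $M=\{u\}$. Let $K_1,\dots,K_m$ be the components of $G-u$, with sizes $k_1\le\dots\le k_m$.
Then $m\ge2$, and $U(a)=k_i$ for $a\in K_i$. We first show
\begin{equation}\label{eq:big}
  s(v,u)>k_2\qquad\text{for all }v\ne u .
\end{equation}
For $m\ge3$ this holds because $v$ misses $K_2$ or $K_3$. For $m=2$ we have $s:=s(v,u)>k_1$, and $s\le k_2$ would give
$q(v)\le s^2+(n-1-s)^2\le k_1^2+k_2^2=Q$, which is impossible.

Next we record three consequences of stability. Let $\{i,j\}=\{1,2\}$.
\begin{enumerate}
\item \emph{$K_i$ contains a leaf of $G$.}
Take a block $B\subseteq K_i\cup\{u\}$ with only one cutvertex $b$, and suppose $|B|\ge3$.
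Let $a$ be a neighbor of $b$ in $B$, and $c$ a neighbor of $u$ in $K_j$. Apply the cycle extension $(a,b,c)$.
In $G+ac$, the vertices $a$ and $u$ lie on a common cycle. So Proposition~\ref{prop:cycle} and~\eqref{eq:big} give
$s'(v,a)>k_i$ for all $v\ne a$. Thus $a$ improves if $a\notin M'$. If $a\in M'$, then $G'$ is two-connected,
because $a$ is not a cutvertex, and again $a$ improves.

\item \emph{Suppose $u$ has at least two neighbors in $K_i$. Let $a$ be one of them, and let $c$ be a neighbor of $u$
in $K_j$. Then $a\in M'$ after the swap $(a,u,c)$.}
This cycle extension affects only $u$, where it merges $K_i$ and $K_j$. By~\eqref{eq:big}, $s'(v,a)>k_i$ for all $v\ne a$.

\item \emph{Suppose $a$ is the only neighbor of $u$ in $K_1$, and $c\in K_2$ is a leaf. Then $a\in M'$ or $M'=\{c\}$
after the swap $(a,u,c)$.}
Indeed, $s'(c,a)=k_1$, and $s'(v,a)>k_1$ for $v\notin\{a,c\}$.
Note also that $q'(a)=q(a)$ and $q'(c)=k_1^2+(n-1-k_1)^2$.
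\end{enumerate}

\textbf{Case 1:} $m\ge3$.
Let a leaf $a\in K_1$ swap her edge to a neighbor $c$ of $u$ in $K_2$. Then $a\notin M'$, and $s'(v,a)>k_1$ for
$v\notin\{a,c\}$. Stability forces $c\in M'$, so
\[
  (n-1-k_2)^2+k_2\le q'(c)\le q'(u)\le\sum_ik_i^2+2k_2 .
\]
This means $2\sum k_ik_j\le k_2^2+k_2$, where the sum is over $i<j$ with $i,j\ne2$.
For $m\ge4$ the left side would exceed $2k_2^2$. So $m=3$ and $2k_1k_3\le k_2(k_2+1)$.
If $k_2=1$, this gives $n=4$. Hence $k_2\ge2$ and $2k_1\le k_2+1$, so $k_1\le2k_2/3$ by integrality. It follows that
\[
  (k_1+k_2)^2+k_3^2<(k_2+k_3)^2 .
\]
Now let $a$ be a neighbor of $u$ in $K_1$, and apply the swap from (ii) or (iii), whichever is available.
The left side above is $q'(u)$. The right side is a lower bound for $q'(a)$, and in (iii) also for $q'(c)$.
This contradicts (ii) or (iii).

\textbf{Case 2:} $m=2$, and $u$ has at least two neighbors in each component.
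All swaps in (ii) give the same function $q'$, so their common set $M'$ contains every neighbor of $u$.
Take neighbors $a\in K_1$ and $c_1\ne c_2$ in $K_2$. A shortest path from a vertex of $K_2$ to $u$ misses $c_1$ or $c_2$.
Therefore
\[
  s'(a,a)+s'(c_1,a)+s'(c_2,a)\ge1+2(k_1+1)+k_2>3k_1 .
\]
All other $v\in M'$ have $s'(v,a)>k_1$, so $a$ improves.

\textbf{Case 3:} $m=2$, and $u$ has only one neighbor $a$ in some component.
If this component is $K_2$, then $k_1+1=s(a,u)>k_2$, so $k_1=k_2$. Hence we may assume $a\in K_1$.

If $k_1<k_2$, apply the swap from (iii), and let $w\in K_2$ be the neighbor of $c$ in $G$. Then
$q'(w)\le(k_1+1)^2+(k_2-1)^2\le Q=q'(c)<q'(a)$, contradicting (iii).

If $k_1=k_2=k$, then $k\ge3$. Let $w\in K_1$ be the neighbor of a leaf. With $u$ attached to $K_1$ at $w$, the value
of $q$ at $w$ is at most $(k+1)^2+1+(k-2)^2\le2k^2=Q$. So $w\ne a$, and the swap $(u,a,w)$ gives $M'\ne\{u\}$.
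Since $u$ has degree at least $2$, we get $U'(u)>1=U(u)$, a contradiction.
\end{proof}

\section{A Matching Upper Bound}

Until the end of the proof of Theorem~\ref{thm:upper}, let $n$ be sufficiently large, and assume for contradiction
that $G$ is an SE with
\begin{equation}\label{eq:assume}
  Q\le\theta n^2-3n .
\end{equation}
Then $M$ consists of cutvertices, and $|M|\ge2$ by Theorem~\ref{thm:one}.
Call a vertex $v$ \emph{critical} if $q(v)<Q+2n$. Max-sep vertices are critical. Every critical $v$ satisfies
\begin{equation}\label{eq:critical}
  q(v)<0.544n^2,\quad\text{so each component of $G-v$ has fewer than $0.738n$ vertices.}
\end{equation}

Call $u\in M$ \emph{outer} if $M\setminus\{u\}$ lies in a single component $L_u$ of $G-u$.
The other components are the \emph{branches} of $u$, and $T_u:=V\setminus L_u$ is its \emph{territory}.
For each $v\in M\setminus\{u\}$, the connected set $T_u$ lies in one component of $G-v$.
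In particular, distinct outer vertices have disjoint territories.
Also, a player $a$ in a branch of $u$ has $s(u,a)<|T_u|\le s(v,a)$ for all such $v$. By stability:
\begin{equation}\label{eq:drop}
  \text{no swap by such a player leaves $M\setminus\{u\}$ unaffected and gives $M'=M\setminus\{u\}$.}
\end{equation}

\begin{lemma}\label{lem:outer}
Let $u$ be outer.
\begin{enumerate}
\item $G[T_u]$ is a tree. So each branch contains a leaf of $G$ and exactly one neighbor of $u$, its \emph{root}.
\item Let $a\in T_u$ be a leaf of $G$, and let $u$ separate $a$ from $c$. Suppose that each $v$ separating $a$ from $c$
satisfies $v\notin M\setminus\{u\}$ and $s(v,c)\ge s(v,a)$. Then $c$ is critical.
\item If $K\ne K^*$ are branches with $|K|\le|K^*|$, then the root of $K^*$ is critical and $|K^*|>0.262n$.
\item Some branch has more than $0.262n-1$ vertices, and $|T_u|>0.312n$.
\end{enumerate}
\end{lemma}
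\begin{proof}
(i) Otherwise $T_u$ contains a block $B$ with $|B|\ge3$. Let $b$ be the vertex of $B$ nearest to $u$, let $a$ be a neighbor
of $b$ in $B$, and let $c$ be a neighbor of $u$ in $L_u$. The vertices separating $a$ from $c$ lie in $T_u$ and include $u$.
So the cycle extension $(a,b,c)$ contradicts~\eqref{eq:drop}.

(ii) Let $a$ swap her edge to $c$. At each $v$ separating $a$ from $c$, the value of $q$ grows by $2(s(v,c)-s(v,a)+1)>0$.
The only other affected vertex is $c$, and $q'(c)>q(c)-2n$. If $c$ is not critical, this contradicts~\eqref{eq:drop}.

(iii) Apply (ii) to a leaf in $K$ and the root of $K^*$, and then use~\eqref{eq:critical}.

(iv) The first statement follows from (iii) if there are several branches, and from~\eqref{eq:critical} applied to $u$ if there is only one.
Suppose $|T_u|\le0.312n$. By (iii) there are at most two branches. Let their sizes be $k_2\ge k_1\ge0$.
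By~\eqref{eq:convex},
\[
  Q+2n>|L_u|^2+(k_2+1)^2+k_1^2\ge(0.688^2+0.262^2+0.05^2)n^2>0.544n^2 ,
\]
contradicting~\eqref{eq:assume}.
\end{proof}

For an outer vertex $u$, all edges from $u$ to $L_u$ belong to one block, which we denote by $B_u$.

\begin{lemma}\label{lem:block}
Let $u$ be outer with $|T_u|\le n/2$.
\begin{enumerate}
\item Every vertex of $B_u$ is critical, and its hanging set has more than $0.262n$ vertices.
Hence $B_u$ is a bridge or a triangle.
\item If $B_u$ is a bridge $up$, then $U(p)\ge|L_u|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $a\in T_u$ be a leaf and $c\in B_u\setminus\{u\}$. Each $v$ separating $a$ from $c$ lies in $T_u$ and has
$s(v,c)\ge|L_u|\ge n/2$. Apply Lemma~\ref{lem:outer}(ii) and~\eqref{eq:critical}.

(ii) It suffices to find a swap $(p,u,c)$ with $c\in T_u$ and $q'(c)<Q$, since then $M'\subseteq T_u$ and $U'(p)\ge|L_u|$.
If $u$ has one branch, take any non-leaf $c$ of the tree $G[T_u]$. Then $q'(c)<|L_u|^2+(|T_u|-1)^2=Q$.
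Otherwise let $c$ be the root of a largest branch. It is critical and $g_c(u)\ge2$, so $q'(c)<Q+2n-4|L_u|\le Q$.
\end{proof}

Let $\ell$ be the largest size of a component of $G-v$ over all $v\in M$, and put $d:=n-\ell$.
Then $U(a)\le\ell$ for every player $a$. Call $u\in M$ \emph{tight} if $G-u$ has a component $K$ of size $\ell$.
No other max-sep vertex lies outside $K$, since its removal would leave $K\cup\{u\}$ connected.
So a tight vertex is outer, and its territory has size $d$.
This territory lies in a component of $G-v$ for $v\in M\setminus\{u\}$, so $d\le\ell$. With Lemma~\ref{lem:outer}(iv),
\[
  0.312n<d\le n/2 .
\]
The next lemma explains why the large spiders in $G_n$ have so few legs.

\begin{lemma}\label{lem:legs}
Suppose $d\le(n+1)/3$. Let $w$ be tight and let $B_w$ be a bridge. Then $w$ has exactly two branches.
Their sizes satisfy $k_1<0.072n$, $k_2>0.262n$, $k_1k_2>0.005n^2$ and
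\begin{equation}\label{eq:Q}
  Q=\ell^2+k_1^2+k_2^2=\ell^2+d^2-2k_1k_2+O(n).
\end{equation}
The root $r$ of the larger branch $R$ is critical, and each component of $G[R]-r$ has at least $k_1$ vertices.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:outer}(iii) there are at most two branches, so~\eqref{eq:Q} holds with $k_2\ge k_1\ge0$.
Since $\ell^2+d^2\ge5n^2/9-O(n)$ and $Q<0.544n^2$, we get $k_1k_2>0.005n^2$. Thus there are two branches.
Lemma~\ref{lem:outer}(iii) now shows that $r$ is critical and gives the bounds on $k_2$ and $k_1$.

Suppose a component of $G[R]-r$ has at most $k_1-1$ vertices, and let $c$ be a leaf of $G$ in it.
Write $B_w=\{w,p\}$ and apply the swap $(p,w,c)$. Since $g_r(w)=k_1+1$, we get $q'(r)\le q(r)-4\ell<Q$.
On the other hand, $q'(c)=\ell^2+(d-1)^2>Q$. Hence $M'\subseteq T_w\setminus\{c\}$, so $U'(p)\ge\ell+1>U(p)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:triangle}
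If $u$ is tight, then $B_u$ is a bridge.
\end{lemma}
\begin{proof}
Otherwise $B_u$ is a triangle $uyz$ of critical vertices. Let $T_u,Y,Z$ be the hanging sets of $u,y,z$, with $|Z|\le|Y|$.
Then $d+|Y|+|Z|=n$ and $|Z|>0.262n$, so $|Y|<0.426n$. Let $h\ge1$ be the size of a largest component $K$ of $G[Z]-z$.

We begin with two observations about a set $X\in\{Y,Z\}$ that meets $M$.
First, a vertex $w\in M\cap X$ that maximizes $s(w,u)$ is outer, with $T_w\subseteq X$.
Indeed, any vertex $v$ that $w$ separates from $u$ lies in $X$ and has $s(v,u)>s(w,u)$.
Second, if this $w$ is neither $y$ nor $z$, then $B_w$ is a bridge.
Otherwise $B_w$ would be a triangle inside $X$, and two of its hanging sets would lie in $X$.
Lemma~\ref{lem:block}(i) would then give $|X|>0.524n$.

\textbf{Step 1:} $U(u)\ge d+h$.

If $|Y|-h\le3$, then $h$ and $|Z|$ both equal $(n-d)/2+O(1)$, and $(n-d)/2<0.344n$. This gives
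$q(z)\ge(0.656^2+0.344^2)n^2-O(n)>0.548n^2$, contradicting~\eqref{eq:critical}. So $|Y|-h\ge4$.

Let $c$ be a neighbor of $z$ in $K$, and apply the swap $(u,y,c)$. Since $u,y,c$ are all adjacent to $z$, only $z$ is affected.
Its components $T_u\cup Y$ and $K$ are replaced by $Y$ and $T_u\cup K$. Hence
\[
  q'(z)=q(z)-2d(|Y|-h)<Q+2n-8d<Q .
\]
So $M'=\{z\}$ and $U'(u)=d+h$, and stability gives the claim.

\textbf{Step 2:} $Z\cap M=\emptyset$.

Otherwise $Z$ contains a territory. Lemma~\ref{lem:outer}(iv) gives $h>0.262n-1$ and $|Z|>0.312n$, so $|Y|<0.376n$. By Step 1,
\[
  0.574n-1<U(u)\le1+\bigl(1-1/|M|\bigr)\,0.688n ,
\]
which forces $|M|\ge6$. Choose $X\in\{Y,Z\}$ so that $m:=|M\cap X|$ is largest. Then $m\ge3$ and $|M|\le2m+1$.
Let $w\in X$ be the outer vertex from the first observation.

Let $v$ be one of the other $m-1$ vertices of $M\cap X$. By~\eqref{eq:critical}, more than $0.262n$ vertices lie outside
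the component of $u$ in $G-v$, and all of them are in $X$. Since $|X\setminus T_w|<0.064n$, one of them is in $T_w$.
Hence $v$ separates $w$ from $u$. In particular $w\notin\{y,z\}$, so $B_w$ is a bridge $wp$.
Each of these $m-1$ vertices $v$ has $s(v,p)\le|X|<0.376n$. Therefore
\[
  U(p)<0.688n-\frac{m-1}{2m+1}\,0.312n<0.6n<|L_w| ,
\]
contradicting Lemma~\ref{lem:block}(ii).

\textbf{Step 3:} $M=\{u,w\}$ for a tight vertex $w$ with $T_w\subseteq Y$.

Suppose some max-sep vertex is not tight. Choose $v\in M$ with $s(v,z)$ minimum. Then $s(v,z)<\ell=s(u,z)$, so $v\in Y$.
Let $c$ be a neighbor of $v$ that $v$ separates from $z$. Then $c\in Y\setminus\{y\}$, and $(z,y,c)$ is a cycle extension.
Any $x\ne v$ that separates $z$ from $c$ also separates $z$ from $v$. Such an $x$ has $s(x,z)<s(v,z)$, so $x\notin M$.
Thus $M'=M\setminus\{v\}$, these vertices are unaffected, and $z$ improves.
So all max-sep vertices are tight. The claim follows because $Y$ has room for only one territory.

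\textbf{Step 4:} The sizes are inconsistent.

We now have $U(u)=(1+\ell)/2$, so Step 1 gives
\begin{equation}\label{eq:h}
  2h\le n+1-3d=(|Y|-d)+(|Z|-d)+1 .
\end{equation}
As $h\ge1$, this implies $d<n/3$ and $|Y|>d$. Hence $w\ne y$, so $B_w$ is a bridge and Lemma~\ref{lem:legs} applies to $w$.
We use its notation and put $\Delta:=|Z|-k_2$. We have
\[
  Q\le q(y)\le(n-|Y|)^2+|Y|^2=\ell^2+d^2-2(|Y|-d)|Z| ,
\]
so~\eqref{eq:Q} gives $(|Y|-d)|Z|\le k_1k_2+O(n)$. Multiplying~\eqref{eq:h} by $|Z|$ and using $d=k_1+k_2+1$, we obtain
\begin{equation}\label{eq:hZ}
  2h|Z|\le k_1k_2+(|Z|-d)|Z|+O(n)=\Delta(|Z|-k_1)+O(n).
\end{equation}
Since $|Z|-k_1>0.19n$, it follows that $\Delta\ge-O(1)$. Next, Lemma~\ref{lem:legs} gives
\[
  (n-k_2)^2+k_1(k_2-1)\le q(r)<q(z)+2n\le(n-|Z|)^2+h|Z|+2n ,
\]
that is, $k_1k_2+\Delta(2n-k_2-|Z|)\le h|Z|+O(n)$. Together with~\eqref{eq:hZ},
\[
  k_1k_2\le-\Delta\Bigl(2n-k_2-|Z|-\frac{|Z|-k_1}2\Bigr)+O(n).
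\]
The expression in parentheses lies between $0$ and $2n$, so $k_1k_2=O(n)$. This contradicts Lemma~\ref{lem:legs}.
\end{proof}

\begin{lemma}\label{lem:three}
There are exactly three max-sep vertices, and all of them are tight.
\end{lemma}
\begin{proof}
Let $u$ be tight. By Lemmas~\ref{lem:triangle} and~\ref{lem:block}(ii), $B_u$ is a bridge $up$ with $U(p)\ge\ell$.
So $s(v,p)=\ell$ for every $v\in M$. Hence $p\notin M$, and all max-sep vertices are tight.
Their territories are disjoint, so $|M|\le3$.

Suppose $M=\{u,w\}$, so that $U(u)=(1+\ell)/2$. The swap $(u,p,w)$ gives $q'(w)<Q$, hence $M'\cap T_u=\emptyset$ and $U'(u)\ge d$.
Stability yields $d\le(n+1)/3$, so Lemma~\ref{lem:legs} applies to $w$.

Let $x$ be the root of the smaller branch $K$ of $w$, and consider instead the swap $(u,p,x)$.
The components of $G'-w$ have sizes $\ell-d$, $k_2$ and $d+k_1$, all below $0.41n$. So $q'(w)<0.41n^2<\ell^2\le Q$. Moreover
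\[
  q'(x)\ge d^2+(\ell-k_1)^2\ge(n-k_1)^2/2>0.43n^2 ,
\]
and the other vertices of $T_u\cup K$ are unaffected. So $M'$ misses $T_u\cup K$, which is connected in $G'$.
Thus $U'(u)\ge d+k_1$, and stability gives $2k_1\le n+1-3d$. By~\eqref{eq:Q} and $k_2\le d$,
\[
  Q\ge\ell^2+d^2-(n-3d)d-O(n)=0.55n^2+5(d-0.3n)^2-O(n),
\]
contradicting~\eqref{eq:assume}.
\end{proof}

\begin{theorem}\label{thm:upper}
For all sufficiently large $n$, every connected SE $G$ for the extreme vertex destroyer satisfies
$\SC(G)<\gamma n^2+3n$.
\end{theorem}
\begin{proof}
A counterexample satisfies~\eqref{eq:assume}, so the lemmas above apply.
Thus $M=\{w_1,w_2,w_3\}$, each territory is a tree attached by a bridge, and $d\le n/3$.

We first bound $d$. Consider the median of $w_1,w_2,w_3$ in the block-cutvertex tree.
It is none of the $w_i$, since they are outer. Suppose it is a cutvertex $v$.
Then the three territories lie in different components of $G-v$. So all components have size at most $n-2d$, and
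$q(v)<0.376n^2<\ell^2\le Q$, which is impossible.

Hence the median is a block, and the $w_i$ lie in the hanging sets of three distinct vertices of this block.
One of these vertices, say $y$, has a hanging set $H$ with $|H|\le n/3$. Let $w$ be the max-sep vertex in $H$.
Since $y$ lies on a cycle, $y\notin T_w$, so $T_w\subseteq H\setminus\{y\}$.
Each $v$ that separates a leaf in $T_w$ from $y$ lies in $H$ and has $s(v,y)>2n/3$.
By Lemma~\ref{lem:outer}(ii), $y$ is critical. Therefore
\[
  4n^2/9+d^2\le q(y)<\theta n^2 ,
\]
and~\eqref{eq:theta} gives $d<\delta n$, that is, $\ell>\lambda n$.

Now apply Lemma~\ref{lem:legs} to $w$, and let $j$ be the number of components of $G[R]-r$.

\textbf{Case 1:} $j\ge7$.
Then $k_2\ge7k_1$, so $k_1^2+k_2^2\ge\frac{25}{32}(d-1)^2$.
The function $x\mapsto(1-x)^2+\frac{25}{32}x^2$ decreases on $[0,1/2]$, and $d<0.316n$. So
\[
  Q\ge\bigl(0.684^2+\tfrac{25}{32}\cdot0.316^2\bigr)n^2-O(n)>0.545n^2 ,
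\]
contradicting~\eqref{eq:assume}.

\textbf{Case 2:} $j\le6$.
Then $q(r)\ge(n-k_2)^2+(k_2-1)^2/6$. Since $r$ is critical,
\[
  (n-k_2)^2+k_2^2/6<Q+3n\le\theta n^2 .
\]
The function $x\mapsto(1-x)^2+x^2/6$ decreases on $[0,1/2]$, so~\eqref{eq:theta} gives $k_2>\beta n$. By~\eqref{eq:convex},
\[
  Q+2k_1+1=\ell^2+k_2^2+(k_1+1)^2\ge(\lambda^2+\beta^2+\alpha^2)n^2=\theta n^2 ,
\]
again contradicting~\eqref{eq:assume}.
\end{proof}

\begin{corollary}
Under the extreme vertex destroyer, the maximum social cost of a connected SE on $n$ vertices is $\gamma n^2+O(n)$.
Its ratio to the minimum social cost of a graph on $n$ vertices is $\gamma n/2+O(1)$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}. The minimum is $2(n-1)$, attained by the two-connected graphs.
\end{proof}

Theorem~\ref{thm:upper} also recovers the tree conjecture of~\cite{KSS} for large $n$.
A centroid $v$ of a tree has $q(v)\le n^2/2$, so every tree has social cost at least $n^2/2-1$, whereas $\gamma<1/2$.

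\end{document}
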